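# The Price of an Unknown Budget in Bayesian Optimization with Unknown Evaluation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-myopic methods for cost-aware Bayesian optimization take the total budget as an input. If evaluation costs are known, this input is dispensable: the doubling trick matches the optimal policy for every budget at once, using four times the budget. If costs are unknown and evaluations cannot be interrupted, a single evaluation made for a small budget can consume a much larger one, and doubling breaks down. We determine how much is then lost by not knowing the budget. Give one policy $C\ge 8$ times the budget, without telling it what the budget is, and compare it with the optimal policy that is told. When the objective and log-cost are independent Gaussian processes, the worst-case ratio of expected improvements is $\Theta(1+\Delta^2/\ln^2C)$, where $\Delta$ is the median of the largest deviation of the log-cost from its mean. When the prior is independent across points and log-costs have variance at most $\sigma^2$, the ratio is $\Theta(1+\sigma/\ln C)$. When objective and log-cost are negatively correlated, however weakly, no bound in terms of $C$, $\sigma$ and $\Delta$ exists. The main upper bound is a reduction that turns any family of budget-aware policies into a single anytime policy. It rests on an online form of the Gaussian isoperimetric inequality.

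## 1 Introduction

Bayesian optimization (BO) chooses evaluations of an expensive function by reasoning under a probabilistic model. Often the cost of an evaluation depends on the point and is revealed only after it has been paid. Astudillo et al. (2021) formulate this setting as a Markov decision process (MDP) with a hard budget, place a Gaussian process (GP) prior on the log-cost, and propose the look-ahead policy B-MS-EI. In their last appendix they halve the budget on three benchmarks and observe that B-MS-EI appears to gain from being told the budget in advance.

We ask how large this gain can be. The question matters whenever a search may be extended or cut short. It is also specific to unknown costs. With known costs, one runs the optimal policies for budgets $1,2,4,\dots$ in turn. With unknown costs, each run can end in an evaluation that overshoots its budget by an arbitrary factor. Such evaluations cannot simply be avoided, because the optimal policy for a small budget may draw all its value from the chance that an expensive-looking point is cheap.

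**Main Contributions.** We define the price $R(C)$ of an unknown budget and find its worst-case order for three classes of priors.

- For an objective independent of a GP log-cost, which is the model used by Astudillo et al. in their experiments, we prove $R(C)=O(1+\Delta^2/\ln^2C)$. This order is attained by a log-cost of rank three (Theorem 1).
- For priors that are independent across points, the price is only linear in the cost uncertainty: $\Theta(1+\sigma/\ln C)$, whatever the size of the domain (Theorem 2).
- For a multi-task GP in which better points tend to be cheaper, the price is unbounded (Theorem 3).
- We give an anytime policy that uses arbitrary budget-aware policies as subroutines (Proposition 2). It feeds them slightly altered costs, so that the rare cost events on which they may depend become more likely (Proposition 1).

Section 2 reviews related work. Section 3 sets up the problem and states the theorems. Section 4 constructs the anytime policy, and Section 5 concludes. Complete proofs are in the appendices.

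## 2 Related Work

Expected improvement per unit cost (Snoek et al., 2012) ignores the budget, and Astudillo et al. (2021) prove that its approximation ratio is unbounded. Cost cooling (Lee et al., 2020), rollout (Lee et al., 2021) and B-MS-EI all use the budget. Xie et al. (2024) show that a Gittins index policy is optimal for independent priors under a constraint on expected cost, with a multiplier that depends on the budget. They also propose a heuristic decay of the multiplier for use without a budget. Vu et al. (2026) prove hardness results for a staged search problem with shared costs. To our knowledge, no earlier work bounds the loss from not knowing the budget in the MDP with unknown costs.

The factor-four doubling argument is due to Russell and Zilberstein (1991); see Besson and Kaufmann (2018) for its use in bandits. Goel et al. (2009) give budget-oblivious constant-factor policies for budgeted learning with independent arms. Disser et al. (2017) and Kawase et al. (2019) pack knapsacks of unknown capacity with known item sizes. The latter show that no constant ratio is possible without extra capacity if the overflowing item cannot be removed. In our problem extra capacity is granted, and the difficulty comes from the sizes being random and correlated. Random independent sizes with a known capacity are studied by Dean et al. (2008) and Gupta et al. (2011). Our treatment of independent priors borrows their use of truncated mean sizes and their separation of small and large items.

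Proposition 1 adapts the stochastic-calculus approach to Gaussian isoperimetry (Barthe and Maurey, 2000), in particular Eldan's (2015) comparison of a conditional probability martingale with that of a half-space. Steering a sample online toward a rare set also appears in Etesami et al. (2020) and Beigi et al. (2025). We need a version with an almost-sure bound on the perturbation and a pointwise bound on the likelihood ratio, and we prove it in full.

## 3 Bayesian Optimization with Unknown Costs and an Unknown Budget

### 3.1 MDP Formulation

We use the MDP of Astudillo et al. (2021). The domain $\mathbb X$ is a compact metric space, possibly finite. The objective $f$ and the cost $c>0$ are random continuous functions with a known prior, and $\mathbb E\sup f^+<\infty$. Evaluating $x$ costs $c(x)$, cannot be interrupted, and reveals $f(x)$ and $c(x)$. We absorb any initial design into the prior and normalize its best value to zero.

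A policy $\pi$ chooses points $x_1,x_2,\dots$ adaptively. It may randomize and may stop. Let $N_B$ be the number of evaluations completed before the total cost exceeds $B$, and let

$$V^\pi(B)=\mathbb E\max\{0,f(x_1),\dots,f(x_{N_B})\},\qquad V^*(B)=\sup_\pi V^\pi(B).$$

The supremum allows a different policy for each $B$. For $C\ge1$, the **price of an unknown budget**, $R(C)$, is the infimum of the numbers $R\ge1$ for which a single policy $\pi$ satisfies

$$V^\pi(CB)\ge V^*(B)/R\qquad\text{for all }B\ge1 .$$

The restriction $B\ge 1$ only fixes the unit of cost.

Throughout, $\ln c=\mu+G$, where $\mu$ is continuous and $G$ is a centered GP with $\operatorname{Var}G(x)\le\sigma^2$ for all $x$. We write $\|G\|=\sup_x|G(x)|$ and let $\Delta$ be a median of $\|G\|$. One may always take $\sigma\le1.5\Delta$. For a fixed correlation kernel on a fixed domain, $\Delta$ is proportional to the amplitude of $G$.

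### 3.2 Contrast with the Doubling Trick

If $c$ is known, or if evaluations can be interrupted, then $R(4)=1$. Indeed, the run with budget $2^j$ can be held to that budget, so the first run with $2^j\ge B$ ends by total cost $4B$. Our main result describes what happens otherwise.

**Theorem 1.** *Let $C\ge8$ and $\sigma>0$.*

*(a) If $f$ has an arbitrary prior and is independent of $c$, then*

$$R(C)\le 12+\frac{19\Delta}{\ln C}+\frac{91\sigma^2}{\ln^2C}.$$

*If moreover $\ln C\ge24\Delta+14$, then $R(C)\le\big(1-e^{-\ln^2C/(1152\sigma^2)}\big)^{-3}$.*

*(b) There is an instance on a finite domain in which $f$ and $\ln c$ are independent GPs, $G$ has rank at most three, $\Delta\le2\sigma$, and*

$$R(C)\ge\frac1{2500}\left\lfloor\frac{\sigma}{\ln(10C)}\right\rfloor^2 .$$

Hence the worst-case price for a given $\Delta$ is $\Theta(1+\Delta^2/\ln^2C)$. In particular, the extra budget needed to keep the price constant is $C=e^{\Theta(1+\Delta)}$.

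*Sketch of Proof.* Consider a point whose log-cost must fall $z$ standard deviations below its mean for the point to be affordable. Multiplying the budget by $C$ raises the chance of this by a factor of about $C^{z/\sigma}$. An anytime policy can therefore attempt the point correspondingly less often, but this helps only once $z$ exceeds $\sigma/\ln C$. A failed attempt at that depth overshoots by $\sigma^2/\ln C$ on the log scale, which spans $\sigma^2/\ln^2C$ successive factors of $C$.

The lower bound places a different gamble at each of these scales, so that attempting one rules out almost all the others. For the upper bound it is not enough to show that overshoots are unlikely. A policy's value may be concentrated on a rare cost event, and on that same event the earlier runs may be ruinously expensive. Section 4 resolves this by making such events more likely. The full proof is in Appendix A. ∎

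### 3.3 Weaker and Stronger Dependence

The counterexamples of Astudillo et al. use priors that are independent across points. For such priors the price drops from quadratic to linear.

**Theorem 2.** *Let $C\ge8$, let $\mathbb X$ be finite, and let all the variables $f(x)$ and $c(x)$ be independent. Then $R(C)\le K(1+\sigma/\ln C)$ for an absolute constant $K$. Some such instance with a centered Gaussian objective has $R(C)\ge\frac1{60}\lfloor\sigma/(2\ln C)\rfloor$.*

*Sketch of Proof.* Only single-point gambles matter here. The log-value of one gamble is a smooth function of the log-budget, so it stays nearly optimal over a range of budgets. Counting the curves needed to approximate the upper envelope gives the square root of the previous count. See Appendix B. ∎

Astudillo et al. remark that $f$ and $c$ can also be modeled jointly by a multi-task GP. This can remove every guarantee of the above kind.

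**Theorem 3.** *Fix $C\ge1$, $\sigma>0$ and $\rho\in[-1,0)$. Let $\Sigma$ be any $n\times n$ correlation matrix, $n\ge2$, with off-diagonal entries below one. Let $\eta,\gamma$ be jointly Gaussian centered vectors, each with covariance $\Sigma$, with cross-covariance $\rho\Sigma$. There are vectors $\beta,\mu$ such that the instance $f=\eta-\beta$, $\ln c=\mu+\sigma\gamma$ has $R(C)\ge n/10$.*

If $\Sigma$ is a Matérn-5/2 kernel restricted to $n$ points of $[0,1]$, then $\sigma$ and $\Delta$ stay bounded as $n$ grows.

*Sketch of Proof.* We arrange that a point is affordable essentially only when it is an improvement. Extra budget then adds almost nothing to the value of a gamble, and only the first point evaluated has a chance. See Appendix C. ∎

## 4 Randomized Doubling with Shifted Costs

In this section $f$ is independent of $c$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The *transcript* of a run is its sequence of points, objective values and costs.

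### 4.1 Shifting the Costs Online

Gaussian isoperimetry says that a small shift can make any rare event much more likely. Our shift must be chosen while the policy runs, without knowledge of the unobserved costs.

**Proposition 1.** *Let $\pi$ make at most $N$ evaluations. Let $b>0$, $r=b/\sigma$ and $z>y\ge0$, and let $E$ be a measurable set of functions with $\mathbb P(G\in E)\le\Phi(-z)$. There is a randomized procedure that evaluates the points requested by $\pi$ and reports to it the true objective values and modified costs, together with a random function $G'$, such that:*

*(i) $\|G'-G\|\le b$, and the cost reported at $x$ is $e^{\mu(x)+G'(x)}$.*

*(ii) Let $\mathcal T'$ be the transcript that $\pi$ sees, and $\mathcal T$ the transcript of an ordinary run. For every measurable $\Psi\ge0$,*

$$\mathbb E\,\Psi(\mathcal T',G')\ge e^{r(z-y)-r^2/2}\,\mathbb E\Big[\Psi(\mathcal T,G)\,\mathbf 1\{\mathbb P(G\in E\mid\mathcal T)\ge\Phi(-y)\}\Big].$$

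The proof is in Appendix D.

### 4.2 Budget Scheduling

Let $g=\frac13\ln C\ge\ln2$ and $B_j=e^{jg}$ for $j\ge0$. For each $j$, let $\pi_j$ be any policy that makes a bounded number of evaluations and stops once its total cost exceeds $B_j$. Fix $0<b\le g$, $y\ge0$ and $\kappa>0$. For $i\ge0$, define

$$H_i=\Delta+\sigma y+\frac b2+\frac{\kappa i\sigma^2}{b},\qquad m_i=\left\lceil\frac{2H_{i+1}+\ln3}{g}\right\rceil,\qquad S=\sum_{i\ge0}m_ie^{-\kappa i}.$$

The anytime policy $\pi$ guesses how large $\|G\|$ is, and spaces its runs accordingly:

1. Draw a level $i$ with probability $m_ie^{-\kappa i}/S$, and an offset $J$ uniformly from $\{0,\dots,m_i-1\}$.
2. Run $\pi_j$ for $j=J,\,J+m_i,\,J+2m_i,\dots$, each time from the prior and with fresh randomness.
3. If $i\ge1$, apply Proposition 1 to each run, with $E=\{\|G\|>H_i\}$ and $z=(H_i-\Delta)/\sigma$. If $i=0$, report the true costs.
4. End the run of $\pi_j$, without evaluating, if it requests a point with $\mu(x)>\ln B_j+H_{i+1}$.

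Step 3 is legitimate by the Gaussian concentration inequality (Borell, 1975; Sudakov and Tsirelson, 1978), which states that $\mathbb P(\|G\|>\Delta+\sigma z)\le\Phi(-z)$ for $z\ge0$.

**Proposition 2.** *For every $j\ge0$, this policy satisfies $V^\pi(e^{2g}B_j)\ge\Phi(y)\,V^{\pi_j}(B_j)/S$.*

The proof is in Appendix E. The $\pi_j$ need not be optimal. They may, for example, be B-MS-EI with budget $B_j$ and a cap on the number of evaluations.

## 5 Conclusion

With known costs, a constant factor of extra budget makes up for not knowing the budget. With unknown costs it does not. The worst-case loss is linear in the log-cost uncertainty for independent points, quadratic for independent GPs, and unbounded once objective and cost are negatively correlated.

These are worst-case statements. The hard instances use values of very different magnitudes at different budgets, and the instance in Theorem 1(b) has a non-stationary cost kernel. We have not optimized constants or studied efficient implementations. Theorem 1 is tight as a function of $\Delta$, and its $\sigma^2$ term is necessary. We do not know whether the term $\Delta/\ln C$ is needed when $\Delta$ is much larger than $\sigma$.

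## A Proof of Theorem 1

We use standard facts about the normal hazard rate $h(z)=\varphi(z)/\Phi(-z)$. It satisfies $h(z)\ge z$ and $0\le h'(z)\le1$ for all $z$, and $h(z)\le z+1$ for $z\ge0$. Integrating the first inequality gives

$$\Phi(-t')\le\Phi(-t)\,e^{-(t'^2-t^2)/2}\qquad(t'\ge t\ge0).\tag{1}$$

**Part 1: Upper bound.** Fix $\epsilon>0$. By monotone convergence, there are policies $\pi_j$, each making a bounded number of evaluations, with $V^{\pi_j}(B_j)\ge(1-\epsilon)V^*(B_j)$. Given $B\ge1$, choose $j$ with $B\le B_j<e^gB$. Then $e^{2g}B_j\le CB$, so Proposition 2 gives $R(C)\le S/\Phi(y)$.

Take $y=0$, $\kappa=1$ and $b=g$. Then

$$m_i\le2+\frac{\ln3}{\ln2}+\frac{2\Delta}{g}+\frac{2(i+1)\sigma^2}{g^2}.$$

Since $\sum_ie^{-i}<1.582$ and $\sum_i(i+1)e^{-i}<2.503$, the first bound follows.

For the second bound, take $b=g/4$, $y=g/(8\sigma)$ and $\kappa=g^2/(32\sigma^2)$. Then $H_i=\Delta+g/4+ig/8$. The hypothesis gives $2\Delta+\ln3\le g/4$, so $m_i\le i+1$ and $S\le(1-e^{-\kappa})^{-2}$. Both $1-e^{-\kappa}$ and $\Phi(y)$ are at least $1-e^{-g^2/(128\sigma^2)}$, which gives the claim.

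**Part 2: Lower bound.** Let $\lambda=\ln(10C)$ and $k=\lfloor\sigma/\lambda\rfloor$. We may assume $k\ge1$. After decreasing $\sigma$, we may also assume $\sigma=k\lambda$. Put $n=k^2$.

*The instance.* Let $a_1,\dots,a_n$ be unit vectors in $\mathbb R^3$ whose first two coordinates run through the grid $\{(p,q)/(2k):1\le p,q\le k\}$. Let $\Gamma\in\mathbb R^3$ and $\xi_1,\dots,\xi_n\in\mathbb R^D$ be independent standard normal vectors. The weights $w_j>0$ and the large integer $D$ are chosen below.

Level $j$ consists of points $(j,s)$. We call $(j,s)$ a *key* if $s$ is a standard basis vector of $\mathbb R^D$, and a *prize* if $s\in\{\pm1\}^D$. With $K_j=e^{j\lambda}$, set

$$f(j,s)=w_j\Big(\frac{\langle s,\xi_j\rangle}{D}-0.6\Big),\qquad 
c(j,s)=\begin{cases}K_j/D&\text{for a key},\\ \exp\big((2n+1)\lambda-\sigma\langle a_j,\Gamma\rangle\big)&\text{for a prize}.\end{cases}$$

These are independent GPs. Since $\|G\|\le\sigma|\Gamma|$, we have $\Delta\le2\sigma$.

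Let $z_j=(2n+1-j)/k\le2k$ and $t_j=z_j-1/k\ge k$. A prize of level $i$ costs at most $K_j$ exactly when $\langle a_i,\Gamma\rangle\ge z_j$. It costs at most $K_{j+1}$ exactly when $\langle a_i,\Gamma\rangle\ge t_j$.

*Known budget.* Let $v_j=w_j(\sqrt{2/\pi}-0.6)>0$. With budget $2K_j$, one can evaluate all keys of level $j$ and then the prize $s=\operatorname{sign}\xi_j$. Hence

$$V^*(2K_j)\ge v_j\Phi(-z_j).\tag{2}$$

*Unknown budget.* Fix any policy $\pi$ and consider the budget $2CK_j=K_{j+1}/5$. Let $A_j$ be the event that a prize of level $j$ is completed within this budget. We claim that, as $D\to\infty$ and uniformly in $\pi$,

$$V^\pi(2CK_j)\le\sum_{i<j}v_i+v_j\mathbb P(A_j)+o(1).\tag{3}$$

The largest value of $f^+$ on level $i$ is $w_i(\|\xi_i\|_1/D-0.6)^+$, which tends to $v_i$ in $L^2$. The largest value of $f^+$ on the keys tends to zero in $L^2$. It therefore suffices to show that a positive value on a level $i>j$ is found within budget with probability $o(1)$.

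At most $D/5$ keys of level $i$ fit in the budget. The prize costs are positive and do not depend on $D$, so with probability $1-o(1)$ at most $D/20$ prizes fit. Let $P$ be the projection onto the span of the first $\lfloor D/4\rfloor$ vectors $s$ evaluated on level $i$. By Gram–Schmidt, $|P\xi_i|^2$ is dominated by a $\chi^2_{\lfloor D/4\rfloor}$ variable, even though the vectors are chosen adaptively. A positive value at one of them requires $0.6D<\langle s,\xi_i\rangle\le\sqrt D\,|P\xi_i|$, that is, $|P\xi_i|^2>0.36D$. This has probability $o(1)$, which proves (3).

Let $\epsilon=1/n$. Choose the $w_j$ to grow so fast that $\sum_{i<j}v_i\le\epsilon v_j\Phi(-z_j)$ for all $j$. Then choose $D$ so large that the error in (3) obeys the same bound. By (2),

$$\frac{V^\pi(2CK_j)}{V^*(2K_j)}\le\frac{\mathbb P(A_j)}{\Phi(-z_j)}+2\epsilon.\tag{4}$$

*The gambles conflict.* Let $I$ be the level of the first prize that $\pi$ evaluates, if there is one. Keys reveal nothing about $\Gamma$, so $I$ is independent of $\Gamma$. On $A_j\cap\{I=i\}$, the prizes of levels $i$ and $j$ both cost at most $K_{j+1}$. Hence $\langle a_i+a_j,\Gamma\rangle\ge2t_j$. With $d_{ij}=|a_i-a_j|$, inequality (1) bounds the probability of this event by

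$$\Phi\Big(-t_j\big/\sqrt{1-d_{ij}^2/4}\Big)\le\Phi(-t_j)\,e^{-t_j^2d_{ij}^2/8}.$$

Since $t_j\ge k$, the grid spacing gives

$$\sum_je^{-t_j^2d_{ij}^2/8}\le\Big(\sum_{l\in\mathbb Z}e^{-l^2/32}\Big)^2\le(1+\sqrt{32\pi})^2<122 .$$

The bound $h(z)\le z+1$ gives $\Phi(-t_j)/\Phi(-z_j)\le e^{(2k+1)/k}\le e^3$. Averaging over $I$, we find that the right sides of (4) sum over $j$ to at most $122e^3+2<2500$. One of them is therefore at most $2500/k^2$. ∎

## B Proof of Theorem 2

Write $\mu_x$ and $\sigma_x^2$ for the mean and variance of $\ln c(x)$, and let $\mathrm{EI}_x=\mathbb Ef(x)^+$. Policies remember their observations and never pay for a point twice.

**Part 1: Upper bound.** Let $g=\frac13\ln C$, $t_j=jg$ and $B_j=e^{t_j}$. As in Appendix A, it suffices to earn $\Omega\big(V^*(B_j)/(1+\sigma/g)\big)$ within budget $e^{2g}B_j$, for every $j\ge0$.

Call $x$ *safe at $j$* if $\mu_x\le t_j+g$, and a *long shot at $j$* otherwise. Let $S_j$ be the optimal value with budget $B_j$ using only safe points, and let

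$$\Lambda_j=\max_{x\in\mathbb X}\mathrm{EI}_x\,\mathbb P(c(x)\le B_j).$$

Then

$$V^*(B_j)\le S_j+2\Lambda_j.\tag{5}$$

To see this, note that a policy's best safe value can be reproduced by simulating its long shots from the prior. Each long shot contributes at most $\Lambda_j$ in expectation and ends the run with probability at least $1/2$. So at most two are attempted in expectation.

We construct one policy for each term in (5) and choose between them with a fair coin.

*Safe points.* Let $m=\lceil\max(2\ln3,4\sigma)/g\rceil$. Let $\pi_j$ use only points safe at $j$, stop once its total cost exceeds $B_j$, and earn at least $S_j/2$. Run the $\pi_j$ in order, each from the prior, for $j$ in a uniformly random residue class modulo $m$. Stored observations are supplied without being paid for again.

Suppose $j$ is scheduled. Condition on the first $n$ steps of $\pi_j$, and suppose that they visit a set $Y$ of total cost at most $B_j$. The points outside $Y$ keep their independent priors. Consider an earlier run $l=j-pm$ with $p\ge1$, and put $d=pmg/2$. For $x$ safe at $l$, inequality (1) gives

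$$\mathbb P(c(x)>B_le^{g+d})\le e^{-d^2/(2\sigma^2)}\,\mathbb P(c(x)>B_le^g).$$

At most one step of run $l$ costs more than $B_le^g$, because such a step ends the run. Sum the last inequality over the steps of run $l$ that lie outside $Y$. This shows that run $l$ spends at most $2B_le^{g+d}\le2\cdot3^{-p}e^gB_j$ outside $Y$, except with probability $e^{-d^2/(2\sigma^2)}\le e^{-2p^2}$.

Summing over $p$, with conditional probability at least $1/2$ the first $n$ steps of $\pi_j$ are completed by total cost $(1+e^g)B_j\le e^{2g}B_j$. The payoff of $\pi_j$ is the sum of the nonnegative improvements made at its steps within budget, and the $n$th improvement is determined by the first $n$ steps. This policy therefore earns at least $S_j/(4m)$.

*Long shots.* Let $x_j$ attain $\Lambda_j$. If $x_j$ is safe at $j$ or $\Lambda_j=0$, then $\Lambda_j\le S_j$ and nothing more is needed. For every other index $j$, define

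$$s_j=\sigma_{x_j}>0,\qquad u_j=\frac{g(\mu_{x_j}-t_j)}{s_j^2},\qquad \ell_j(t)=\ln\Big[\mathrm{EI}_{x_j}\Phi\Big(\frac{t-\mu_{x_j}}{s_j}\Big)\Big],\qquad p_j=\ell_j'(t_j).$$

Since $x_j$ is a long shot, $u_j>g^2/s_j^2$. The hazard rate bounds give $-1/s_j^2\le\ell_j''\le0$ and $u_j/g\le p_j\le u_j/g+1/s_j$.

For an integer $i\ge0$ and $s\in\{\sigma/2,\sigma/4,\dots\}$, put $j$ in *class* $(i,s)$ if $i\le u_j<i+1$ and $s<s_j\le2s$. A nonempty class has $s>g/(2\sqrt{i+1})$.

Let $\alpha<j$ belong to the same class, and let $\delta=t_j-t_\alpha$. Optimality of $x_\alpha$ and $x_j$ gives $\ell_\alpha(t_\alpha)\ge\ell_j(t_\alpha)$ and $\ell_j(t_j)\ge\ell_\alpha(t_j)$. Taylor's theorem then gives

$$0\le\ell_j(t_j)-\ell_\alpha(t_j)\le(p_j-p_\alpha)\delta+\delta^2/s^2.\tag{6}$$

Define $\psi_j=sp_j+2t_j/s$. By (6), $\psi_j-\psi_\alpha\ge\delta/s$. Call the first index of the class with a given value of $\lfloor\psi_j\rfloor$ an *anchor*.

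If $\alpha$ is the anchor of $j$, then $\delta<s$ and $p_j-p_\alpha<1/s$. So (6) gives $\ell_\alpha(t_j)\ge\ln\Lambda_j-2$. Moreover, $\ell'_\alpha(t)\ge(\mu_{x_\alpha}-t)/s_\alpha^2$, and either $\delta=0$ or $g\le\delta<s_\alpha$. Therefore

$$\ell_\alpha(t_j+g)-\ell_\alpha(t_j)\ge u_\alpha-\frac{g\delta}{s_\alpha^2}-\frac{g^2}{2s_\alpha^2}\ge\frac i2-1.$$

Combining the two bounds,

$$\mathrm{EI}_{x_\alpha}\mathbb P(c(x_\alpha)\le e^gB_j)\ge e^{i/2-3}\Lambda_j.\tag{7}$$

The policy visits all anchors in increasing order. At an anchor $\alpha$ of class $(i,s)$, it evaluates $x_\alpha$ with probability $q_\alpha=e^{-i/2}/R_0$, independently of everything else. We claim that for $R_0$ a large enough constant times $1+\sigma/g$, and for every $T$,

$$\sum_{\alpha:\,t_\alpha\le T}q_\alpha\,\mathbb E\min\{1,c(x_\alpha)e^{-T}\}\le\frac12.\tag{8}$$

Fix a class and let $L=4(i+1)s^2/g+s+g$. Over a window of $t$-values of length $L$, the quantity $\psi$ varies by at most $s/g+1+2L/s$. The window thus contains $O((i+1)s/g+g/s)$ anchors of the class.

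If $T-t_\alpha\ge nL$ with $n\ge1$, then $v=T-\mu_{x_\alpha}\ge n(s+g)$. The expectation in (8) is then at most

$$\mathbb P\big(\ln c(x_\alpha)>\mu_{x_\alpha}+v/2\big)+e^{-v/2}\le e^{-n^2/32}+2^{-n/2},$$

which is summable in $n$. The class therefore contributes $O\big(e^{-i/2}((i+1)s/g+g/s)/R_0\big)$ to (8). Summing over dyadic $s$ between $g/(2\sqrt{i+1})$ and $\sigma/2$, and then over $i$, gives $O((1+\sigma/g)/R_0)$. This proves (8).

Now let $\alpha$ be the anchor of $j$. By (8) and Markov's inequality, with probability at least $1/2$ the points other than $x_\alpha$ selected at earlier anchors cost less than $B_\alpha\le B_j$ in total. This event is independent of $f(x_\alpha)$, of $c(x_\alpha)$, and of the coin at $\alpha$. By (7), the policy earns at least $\Lambda_j/(2e^3R_0)$ within budget $(1+e^g)B_j\le e^{2g}B_j$. Together with (5), this proves the upper bound.

**Part 2: Lower bound.** Let $Z=\sigma/\ln C$. We may assume $Z\ge2$, and we put $n=\lfloor Z/2\rfloor$. For $x=1,\dots,n$, let $\ln c(x)\sim N(\sigma(Z+x),\sigma^2)$, and let $f(x)$ be centered normal with $\mathrm{EI}_x=e^{Zx}$. Evaluating point $j$ shows that $V^*(e^{\sigma j})\ge e^{Zj}\Phi(-Z)$.

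Fix a policy, and let $q_x$ be the probability that it starts evaluating $x$ before its total cost exceeds $Ce^{\sigma n}$. Every point costs more than this amount with probability at least $1/2$, so $\sum_xq_x\le2$. Put $d_{xj}=x-j-1/Z$, and note that $Z+d_{xj}\ge Z/2$. Using $z\le h(z)\le z+1$, we obtain

$$\frac{V^\pi(Ce^{\sigma j})}{V^*(e^{\sigma j})}\le\sum_xq_xe^{Z(x-j)}\frac{\Phi(-Z-d_{xj})}{\Phi(-Z)}\le3e\sum_xq_xe^{-d_{xj}^2/2}.$$

The right sides sum over $j$ to at most $6e(1+\sqrt{2\pi})<60$. One of them is therefore at most $60/n$. ∎

## C Proof of Theorem 3

Let $\epsilon=n^{-n-1}$. For small $v>0$, choose $\beta_j\ge0$ so that $v_j:=\mathbb E(\eta_j-\beta_j)^+=vn^j$. As $v\to0$, every $\beta_j\to\infty$ and every ratio $\beta_i/\beta_j\to1$.

Let $\mathbb P_j$ be the measure with density $(\eta_j-\beta_j)^+/v_j$. Under $\mathbb P_j$, the variable $\eta_j-\beta_j$ has density proportional to $xe^{-\beta_jx-x^2/2}$ on $x>0$. These laws are tight over $\beta_j\ge0$. Also, $\gamma_i-\rho\Sigma_{ij}\eta_j$ is centered normal, has variance at most one, and is independent of $\eta_j$. Hence there is a $T$, not depending on $v$, such that

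$$\mathbb P_j\big(|\gamma_i-\rho\Sigma_{ij}\beta_j|>T\big)\le\epsilon\qquad\text{for all }i,j.$$

Set $t_j=j(2\sigma T+\ln C+1)$, $\mu_j=t_j-\sigma\rho\beta_j$ and $B_j=e^{t_j+\sigma T}$. With $\mathbb P_j$-probability at least $1-\epsilon$, the log-cost $\ln c(i)$ is within $\sigma T$ of

$$t_i+\sigma|\rho|(\beta_i-\Sigma_{ij}\beta_j).$$

For $i=j$ this expression equals $t_j$. For $i\ne j$ it tends to infinity as $v\to0$. For small $v$ we therefore have:

- $V^*(B_j)\ge v_j/2$;
- $\mathbb P_i(c(i)\le CB_j)\le\epsilon$ for $i>j$;
- $\mathbb P_j(c(i)\le CB_j)\le\epsilon$ for $i\ne j$.

Fix a policy, and choose a point $j$ that it evaluates first with probability at most $1/n$. We bound its payoff within budget $CB_j$ by the sum of the contributions of the individual points. Points $i<j$ contribute at most $\sum_{i<j}v_i\le2v_j/n$. Points $i>j$ contribute at most $\epsilon\sum_{i>j}v_i\le v_j/n$.

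Point $j$ counts only if it is evaluated first, or if the first point costs at most $CB_j$. The first point is chosen independently of $(f,c)$, so point $j$ contributes at most $(1/n+\epsilon)v_j$. Thus $V^\pi(CB_j)\le5v_j/n\le10V^*(B_j)/n$. ∎

## D Proof of Proposition 1

If $\mathbb P(G\in E)=0$, report the true costs. Otherwise, we first build an ordinary run, then change its measure, and finally show that the result can be produced online.

**An ordinary run.** Under a measure $P$, let $W$ be a Brownian motion on $[0,N]$, independent of $f$ and of the random seed of $\pi$. Let $\mathcal F_t$ be generated by $f$, the seed, and $W$ up to time $t$. Put $Z_n'=W_n-W_{n-1}$.

Let $k_0$ be the covariance function of $G$. When $\pi$ requests $x_n$, define

$$w_n=\frac{k_{n-1}(\cdot,x_n)}{\sqrt{k_{n-1}(x_n,x_n)}},\qquad k_n=k_{n-1}-w_n\otimes w_n .$$

Set $w_n=0$ if the denominator vanishes or if $\pi$ has stopped. Report to $\pi$ the value $f(x_n)$ and the log-cost $\mu(x_n)+\sum_{m\le n}w_m(x_n)Z_m'$. Given $\mathcal F_N$, draw a centered GP $G^\perp$ with covariance $k_N$, and set

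$$G'=\sum_{n\le N}w_nZ'_n+G^\perp .$$

Both $w_n$ and $k_n$ are $\mathcal F_{n-1}$-measurable, and $\sum_nw_n(x)^2\le\sigma^2$ for all $x$. Since $k_n(x_n,x_n)=0$, the terms after the $n$th vanish at $x_n$. So the reported log-cost is $\mu(x_n)+G'(x_n)$.

Backward induction on $n$ gives the following fact.

(∗) *Suppose each $Z_n$ is $\mathcal F_n$-measurable, standard normal and independent of $\mathcal F_{n-1}$. Then, given $\mathcal F_n$, the function $\sum_{m>n}w_mZ_m+G^\perp$ is a centered GP with covariance $k_n$.*

In particular, under $P$ the function $G'$ has the prior law and is independent of $f$ and the seed. Thus $(\mathcal T',G')$ is distributed as an ordinary run.

**The change of measure.** Let $M_t=P(G'\in E\mid\mathcal F_t)$. This is a continuous martingale, with $dM_t=v_t\,dW_t$. By (∗), $M_N=P(G'\in E\mid\mathcal T')$. On $[n-1,n)$, the martingale is the heat extension of a bounded function of $Z_n'$, and this function is determined by $x_n$ and the earlier transcript. Hence $M$ and $v$ do not depend on unobserved values of $f$.

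We have $0<M_0\le\Phi(-z)<\Phi(-y)$. Let $\tau$ be the first time $M$ reaches $0$ or $\Phi(-y)$, with $\tau=N$ if it reaches neither. For $t<\tau$, define

$$Y_t=\Phi^{-1}(M_t),\qquad\eta_t=\frac{v_t}{\varphi(Y_t)},\qquad A_t=\int_0^t\eta_s^2\,ds,\qquad\theta_t=e^{-A_t/2}\eta_t,$$

and put $\theta_t=0$ for $t\ge\tau$. Itô's formula gives $dY_t=\eta_t\,dW_t+\frac12Y_t\eta_t^2\,dt$. Therefore, for $t<\tau$,

$$d\big(e^{-A_t/2}Y_t\big)=\theta_t\,dW_t,\qquad\int_0^t\theta_s^2\,ds=1-e^{-A_t}\le1 .$$

On the event $\{M_N\ge\Phi(-y)\}$, the nonnegative martingale $M$ has not hit zero, so $Y_\tau=-y$. On this event,

$$\int_0^N\theta\,dW=-ye^{-A_\tau/2}-Y_0\ge z-y .$$

Define $Q$ by

$$\frac{dQ}{dP}=\exp\Big(r\int_0^N\theta\,dW-\frac{r^2}2\int_0^N\theta^2\,dt\Big).$$

This is a probability measure because $\int\theta^2\le1$. The density is at least $e^{r(z-y)-r^2/2}$ on $\{M_N\ge\Phi(-y)\}$, so (ii) holds under $Q$.

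**The true costs.** By Girsanov's theorem, $W_t-r\int_0^t\theta\,ds$ is an $(\mathcal F_t)$-Brownian motion under $Q$. The law of $\mathcal F_0$ is unchanged, as is the conditional law of $G^\perp$ given $\mathcal F_N$. Put

$$Z_n=Z_n'-r\int_{n-1}^n\theta\,dt,\qquad G=\sum_nw_nZ_n+G^\perp .$$

By (∗), under $Q$ the function $G$ has the prior law and is independent of $f$ and the seed. It therefore serves as the true log-cost deviation. Two applications of Cauchy–Schwarz give

$$|G'(x)-G(x)|\le r\Big(\sum_nw_n(x)^2\Big)^{1/2}\Big(\int_0^N\theta^2\,dt\Big)^{1/2}\le r\sigma=b,$$

which is (i).

**The procedure.** At step $n$, observe $G(x_n)=\sum_{m\le n}w_m(x_n)Z_m$ and solve for $Z_n$. If $w_n=0$, draw $Z_n$ independently instead. Then sample the path of $W$ on $[n-1,n]$ from its $Q$-conditional law given $\mathcal F_{n-1}$ and $Z_n$. This determines $Z_n'$, and hence the cost to report.

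The conditional law involves no unobserved values of $f$, because $\theta$ involves none. By (∗), the law of $G$ given $\mathcal F_n$ depends on the new path segment only through $Z_n$. So the segment is conditionally independent of $G$ given $\mathcal F_{n-1}$ and $Z_n$. By induction on $n$, the procedure run on the true $(f,G)$ produces exactly the joint law $Q$. ∎

## E Proof of Proposition 2

Fix $j$. For a transcript $\mathcal T$ of $\pi_j$, let $U(\mathcal T)$ be its payoff within budget $B_j$.

**Splitting the value.** For an ordinary run, let $I$ be the least $i\ge0$ such that

$$\mathbb P(\|G\|>H_{i+1}\mid\mathcal T)<\Phi(-y).$$

It is finite almost surely. Put $V_i=\mathbb E[U\mathbf 1\{I=i\}]$, so that $\sum_iV_i=V^{\pi_j}(B_j)$.

Now consider the run of $\pi_j$ at level $i$. For the analysis, let it continue past any termination by Step 4, and let $(\mathcal T',G')$ be as in Proposition 1. At level zero, $G'=G$. Write $H=H_{i+1}$ and $F=\{\|G'\|\le H\}$. We claim that

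$$\mathbb E[U(\mathcal T')\mathbf 1_F]\ge e^{\kappa i}\,\Phi(y)\,V_i.\tag{9}$$

On $\{I=i\}$ we have $\mathbb P(\|G\|\le H\mid\mathcal T)\ge\Phi(y)$, which proves (9) for $i=0$. For $i\ge1$ we also have $\mathbb P(\|G\|>H_i\mid\mathcal T)\ge\Phi(-y)$ on $\{I=i\}$. The choice of $H_i$ gives $r(z-y)-r^2/2=\kappa i$. So (9) follows from Proposition 1(ii) with $\Psi=U\cdot\mathbf 1\{\|G\|\le H\}$.

**Bounding the cost.** Suppose level $i$ is drawn, run $j$ is scheduled, and $F$ occurs. Any point refused by Step 4 in run $j$ has reported cost above $B_j$. So Step 4 does not reduce the payoff $U(\mathcal T')$. The evaluations that count toward this payoff have true cost at most $e^bB_j$ in total.

On $F$ we also have $\|G\|\le H+b$. Consider an earlier run $l$. Its evaluations within its reported budget have true cost at most $e^bB_l$ in total. It makes at most one further evaluation. That evaluation passed Step 4, so it costs at most $B_le^{2H+b}$. Since $e^{m_ig}\ge3e^{2H}$, all earlier runs together cost at most

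$$2e^{2H+b}B_j\sum_{p\ge1}e^{-pm_ig}\le\frac{2e^{2H+b}B_j}{3e^{2H}-1}\le e^bB_j .$$

The payoff $U(\mathcal T')$ is thus obtained by total cost $2e^bB_j\le e^{2g}B_j$.

**Summing over levels.** Level $i$ is drawn and run $j$ is scheduled with probability $e^{-\kappa i}/S$, independently of $f$, $c$ and the randomness within the runs. By (9),

$$V^\pi(e^{2g}B_j)\ge\sum_{i\ge0}\frac{e^{-\kappa i}}{S}\,e^{\kappa i}\,\Phi(y)\,V_i=\frac{\Phi(y)}{S}\,V^{\pi_j}(B_j).\qquad∎$$
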